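# Exact Distributed Learning via Objective Perturbation: The Optimal Privacy Loss over All Noise Distributions and All Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning framework of Wang, Ishii, Du, Cheng and Chen, each server adds one random linear term, of arbitrary bounded distribution, to its objective. The servers then converge to the exact minimizer of the perturbed problem. We ask how well the best noise distribution, combined with the best protocol, can protect the feature vectors from an observer of all messages. For every fixed $0<\delta<1/2$, we determine the order of the least $\epsilon$ for which $(\epsilon,\delta)$-differential privacy is possible. With $m$ records per server and binary features, it is $\Theta(\log m)$ for a class of losses that includes the logistic loss. For the squared loss in dimension $d$, it is $\Theta(d\log m)$. With real features it is infinite. Thus privacy deteriorates as the datasets grow, whereas a trusted curator attains $\epsilon=O(1/m)$. The proof shows that only atoms of the noise can hide records at two servers at once, and then limits what atoms can hide by the Szemerédi–Trotter theorem.

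## I. Introduction

In distributed machine learning, several servers train one classifier on records that they do not wish to share. Every message is computed from those records, so privacy losses tend to accumulate over iterations. Objective perturbation [2] suggests a remedy: randomize the problem once, and then solve the randomized problem exactly.

Wang et al. [1] build a framework on this idea. Each server perturbs its objective by a bounded noise whose distribution is left arbitrary. The servers then run the alternating direction method of multipliers (ADMM), masking their messages by a second noise that decays to zero. The authors argue that the first noise keeps the feature vectors differentially private even when all iterations are observed [1, Sec. IV-C].

The freedom left in this design raises a question. *Which noise distribution is best, and how much privacy can it provide?* We also leave the protocol free, so that the answer does not reflect a weakness of ADMM.

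There are two reasons to expect a positive answer. With Gaussian noise, the primal–dual optimum is highly private. With rational noise, as we show, there can be a protocol that reveals nothing except that optimum. Our main result is that no distribution, whether continuous, discrete or singular, has both advantages.

This paper makes three contributions.

1. For all noise distributions and all exact protocols, we prove $\epsilon\ge\frac12\log m-O(1)$ with binary features. For the squared loss we prove $\epsilon\ge(d/8-o(1))\log m$.
2. We give a protocol that attains these orders with bounded noise.
3. For real features, we show that no finite $\epsilon$ is possible with $\delta<1/2$. The threshold $1/2$ is sharp for two servers.

Section II reviews related works and Section III states the problem. Section IV presents the constructions, Section V proves the lower bounds, and Section VI concludes.

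## II. Related Works

Objective perturbation was analyzed for a trusted curator in [2], [3]. Watkins and Arora [4] recently extended the analysis to the last iterate of gradient descent. These works release one point and no transcript.

Several distributed algorithms converge to a linearly perturbed optimum and are private over an infinite horizon [5], [6]. They require the gradients of adjacent objectives to differ by a constant. Changing a feature vector changes the curvature, so it is not covered. Our results show that no redesign of the noise or of the algorithm gives comparable guarantees for feature vectors.

The closest impossibility results are those of Nozari, Tallapragada and Cortés. They exclude pure differential privacy (DP) for consensus algorithms that converge to the true average [7]. They also exclude it for stable optimization dynamics with vanishing Laplace or Gaussian message noise [8]. In both cases the limit is the unperturbed solution, which is itself not private. Here the limit is randomized, the protocol is unrestricted, and $\delta$ may be a constant. Attacks on particular algorithms through gradient differences appear in [1], [9]. Mironov [10] showed that the arithmetic of a particular noise sampler can destroy DP.

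We use the product structure of transcripts, which is standard in two-party privacy [11], [12]. Applying the Szemerédi–Trotter theorem [13] to Cartesian products is an idea of Elekes [14]. One of our protocols is a distributed form of Dixon's lifting method [15].

## III. Preliminaries and Problem Statement

### A. System Setting

There are $n\ge2$ servers. Server $i$ holds $m\ge2$ reported records $(x_{ij},y_{ij})\in\mathcal X\times\{-1,1\}$, where $\mathcal X\subset\mathbb R^d$ is bounded. Its objective is

$$J_i(w)=\frac1m\sum_{j=1}^m\big[\psi(w^{\rm T}x_{ij})-c\,y_{ij}w^{\rm T}x_{ij}\big]+\frac a{2n}\|w\|^2,\qquad a,c>0 .$$

**Assumption 1.** The function $\psi$ is real-analytic, $\psi'(0)=0$, and $\psi''$ is positive and bounded.

The logistic loss has $\psi(u)=\log(2\cosh(u/2))$, and the squared loss has $\psi(u)=u^2/2$. For these losses, the correction for randomized labels in [1] changes only $c$.

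Server $i$ draws a noise $\eta_i\in\mathbb R^d$, in which we absorb the factor $1/n$ of [1]. The noises are independent of each other and of the data. Their laws are arbitrary and may depend on $i$ and $m$. Define

$$w^*=\arg\min_{w\in\mathbb R^d}\sum_i\big[J_i(w)+\eta_i^{\rm T}w\big],\qquad \lambda_i=\nabla J_i(w^*)+\eta_i .$$

Then $\sum_i\lambda_i=0$. We call $(w^*,\lambda_1,\dots,\lambda_n)$ the *primal–dual optimum*.

Asymptotic statements concern $m\to\infty$ with the other parameters fixed. Constants $C$ may depend on the fixed parameters but not on $m$ or $\delta$. Constants $C_0$ are absolute.

### B. Exact Protocols and the ADMM Algorithm

In a *protocol*, the servers take turns sending messages. Each message is computed from the sender's data, noise and private coins, and from the earlier messages. Messages may be real vectors, and the transcript $\Pi$ may be infinite.

**Definition 1.** A protocol is *exact* if there is a measurable function $\hat w$ such that $\hat w(\Pi)=w^*$ almost surely on every dataset.

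The algorithm of [1] runs on a connected graph with neighbor sets $\mathcal N_i$. With $\beta>0$ and $\gamma_i(0)=0$, its iterations are

$$\begin{aligned}
w_i(t+1)&=\arg\min_w\ J_i(w)+(\eta_i+\gamma_i(t))^{\rm T}w+\beta\sum_{l\in\mathcal N_i}\Big\|w-\tfrac{\tilde w_i(t)+\tilde w_l(t)}2\Big\|^2,\\
\tilde w_i(t+1)&=w_i(t+1)+\theta_i(t+1),\\
\gamma_i(t+1)&=\gamma_i(t)+\beta\sum_{l\in\mathcal N_i}\big(\tilde w_i(t+1)-\tilde w_l(t+1)\big).
\end{aligned}\tag{1}$$

The messages are the $\tilde w_i(t)$. The $\theta_i(t)$ are centered Gaussians with geometrically decaying variance.

**Proposition 1.** Algorithm (1) is exact for all laws of the $\eta_i$.

See Appendix A for the proof.

### C. Privacy-preserving Problem

**Privacy attacks.** The observer sees $\Pi$ and has unlimited computing power. It may be an eavesdropper or, when $n=2$, the other server.

**Private information.** Two datasets are *adjacent* if they differ in one reported record. Our lower bounds use only changes of a feature vector. For probability laws $P,P'$, write
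$$\Delta_\epsilon(P,P')=\sup_F\,[P(F)-e^\epsilon P'(F)].$$

**Definition 2.** A protocol is $(\epsilon,\delta)$-DP if $\Delta_\epsilon(P,P')\le\delta$ whenever $P,P'$ are its transcript laws on adjacent datasets.

**Problem 1.** Determine $\epsilon^*(m,\delta)$, the infimum of $\epsilon$ over all noise laws and all exact $(\epsilon,\delta)$-DP protocols.

The following basic facts are proved in Appendix B.

**Lemma 1.** Suppose that the inputs of the parties, that is, their data and noises, are independent across parties.

(i) The inputs are conditionally independent given $\Pi$.

(ii) If the protocol is exact, the primal–dual optimum is almost surely a function of $\Pi$.

## IV. Privacy-Preserving Protocol Design

By Lemma 1, an exact protocol discloses the primal–dual optimum. One would therefore like a noise that makes this optimum private and a protocol that discloses nothing more. We show that each goal can be met separately, and then give the upper bound for Problem 1. The proofs are in Appendix C.

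### A. Continuous Noise

**Proposition 2.** Let $\eta_i\sim\mathcal N(0,I_d)$. Releasing only the primal–dual optimum is $(C\log(2/\delta)/m,\ \delta)$-DP for every $\delta\in(0,1)$.

### B. Rational Noise

Take the squared loss, $\mathcal X=\{0,1\}^d$, and $a=1/N$ for an integer $N\ge2$ coprime to $m$. Let $\mathcal R$ be the ring of rationals whose denominators are coprime to $N$. Suppose that $c\in\mathcal R$ and $\eta_i\in\mathcal R^d$.

Write $\nabla J_i(w)=G_iw-b_i+\frac an w$. Starting from $w(1)=0$, server $i$ sends $g_i(t)$ in round $t$, where

$$g_i(t)=\big(G_iw(t)-b_i+\eta_i\big)\bmod N^t,\qquad w(t+1)=-N\sum_i g_i(t).\tag{2}$$

This is gradient descent with step size $1/a$, run modulo increasing powers of $N$.

**Proposition 3.** Protocol (2) is exact. Its transcript is a function of the primal–dual optimum, and the function does not depend on the data.

### C. An Exact Protocol with Logarithmic Privacy Loss

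Let $\mathcal X=\{0,1\}^d$, and identify each server's data with its histogram. Let $w_D$ be the noise-free minimizer for a dataset $D$. Let $\mathcal S$ be the finite set of vectors $\nabla J_i(w_D)-\nabla J_i'(w_D)$, taken over all $i$ and all adjacent $D,D'$ differing at server $i$. These vectors have norm at most $C/m$.

Put $\gamma=\delta/(2n)$. Each $\eta_i$ is zero with probability $1-\gamma$ and is otherwise uniform on $\mathcal S$. The protocol has three steps.

1. Each server announces its histogram with probability $1-\gamma$, and otherwise a uniformly random adjacent histogram. Call the announced dataset $\hat D$.
2. Each server says whether $\nabla J_i(w_{\hat D})+\eta_i$ equals the gradient of its announced objective at $w_{\hat D}$.
3. If all say yes, the output is $w_{\hat D}$. Otherwise all inputs are published.

**Proposition 4.** For $0<\delta<1/2$, this protocol is exact and $(\epsilon,\delta)$-DP with
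$$\epsilon=\log|\mathcal S|+2\log(1/\delta)+C.$$
We have $|\mathcal S|\le m^{C}$. For the squared loss with rational $a$, we have $|\mathcal S|\le Cm^{3d}$.

This protocol usually publishes the data, so it offers no practical protection. The next section shows that no exact protocol improves on its $\epsilon$ by more than a constant factor.

## V. Privacy Analysis

### A. A Planar Model

Let $h=\psi'$, and let $g_A,g_B:\mathbb R\to\mathbb R$ be $C^1$ functions whose derivatives are bounded below by a positive constant. Alice holds a uniform bit $\sigma$ and a number $U\sim\phi_\sigma$. Independently, Bob holds a uniform bit $\tau$ and a number $V\sim\chi_\tau$. The four laws $\phi_0,\phi_1,\chi_0,\chi_1$ are arbitrary. The inputs define two curves in the $(w,\lambda)$-plane:

$$\lambda=\sigma h(w)+g_A(w)+U,\qquad -\lambda=\tau h(w)+g_B(w)+V .\tag{3}$$

Each bit will indicate whether one feature vector is $0$ or the first basis vector $e_1$.

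The curves cross at exactly one point $Z$. Consider any protocol whose transcript determines the $w$-coordinate of $Z$ almost surely. As in Lemma 1(ii), it then determines $Z$.

For $z=(w,\lambda)$, the intercepts of the four possible curves through $z$ are

$$u_\sigma(z)=\lambda-\sigma h(w)-g_A(w),\qquad v_\tau(z)=-\lambda-\tau h(w)-g_B(w).$$

Each map $z\mapsto(u_\sigma,v_\tau)$ is a $C^1$ diffeomorphism of the plane. Also,

$$u_0(z)-u_1(z)=h(w).\tag{4}$$

Let $P_{\sigma\tau}$ and $Q_{\sigma\tau}$ be the laws of $\Pi$ and $Z$ given the bits. Write $\bar\sigma=1-\sigma$ and $\bar\tau=1-\tau$, and define

$$\bar\delta=\frac18\sum_{\sigma,\tau}\big[\Delta_\epsilon(P_{\sigma\tau},P_{\bar\sigma\tau})+\Delta_\epsilon(P_{\sigma\tau},P_{\sigma\bar\tau})\big].$$

Let $E$ be the event that the posterior given $\Pi$ leaves both bits undetermined. The transcripts on which the first bit is certainly $\sigma$ form a $P_{\bar\sigma\tau}$-null set, and likewise for the second bit. Hence

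$$\Pr(E)\ge1-2\bar\delta .\tag{5}$$

### B. What the Noise Can Hide

The first lemma disposes of the absolutely continuous and singular continuous parts of the noise together.

**Lemma 2.** Almost surely on $E$, the numbers $u_0(Z),u_1(Z),v_0(Z),v_1(Z)$ are atoms of $\phi_0,\phi_1,\chi_0,\chi_1$, respectively.

The proof is in Appendix D. It remains to limit what atoms can do. For this we take

$$g_A(w)=Ah(w)+\tfrac\mu2w,\qquad g_B(w)=Bh(w)+\tfrac\mu2w,\tag{6}$$

with $A,B\ge0$ and $\mu>0$.

We also let each party independently draw a *background* from a finite set. It represents the party's other records. Alice's background determines $(A,\phi_0,\phi_1)$, and Bob's determines $(B,\chi_0,\chi_1)$. The objects $E$, $P_{\sigma\tau}$, $Q_{\sigma\tau}$ and $\bar\delta$ are defined conditionally on both backgrounds.

We call the model *$M$-spread* if the following conditions hold.

- Each of the slopes $A+\sigma$ and $B+\tau$ takes any given value with probability at most $1/M$.
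- Each party's curve passes through any given point with probability at most $1/M$.

**Lemma 3.** In an $M$-spread model, the average of $\bar\delta$ over the backgrounds satisfies
$$\mathbb E\,\bar\delta\ \ge\ \frac12-C_0\Big(\frac{e^{2\epsilon}}M\Big)^{1/5}.$$

The proof is in Appendix E. To see the idea, suppose that each law has about $N$ typical atoms. Alice's typical curves and her alternative curves cross in about $e^\epsilon N^2$ points. Her privacy forces a typical curve of Bob to contain about $N$ of these points. The Szemerédi–Trotter theorem allows only $O(e^{2\epsilon}N)$ such curves, while Bob has at least about $MN$.

### C. The Optimal Privacy Loss

**Theorem 1.** Let $\{0,e_1\}\subseteq\mathcal X$. Take any noise laws and any exact $(\epsilon,\delta)$-DP protocol.

(i) We have $\delta\ge\frac12-C_0(e^{2\epsilon}/m)^{1/5}$.

(ii) For the squared loss, rational $a$ and $\mathcal X=\{0,1\}^d$ with $d\ge3$, the same bound holds with $m$ replaced by $m^{k-o(1)}$, where $k=\lfloor(d-1)/2\rfloor$.

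(iii) If the first coordinate of $\eta_1$ has no atoms, or if $\mathcal X$ contains the segment from $0$ to $e_1$, then $\delta\ge1/2$.

*Proof.* Alice is server 1, and Bob simulates all other servers. Servers $3,\dots,n$ hold only zero features. Servers 1 and 2 each hold one distinguished record, with label $1$ and with feature $\sigma e_1$ and $\tau e_1$, respectively. Records not specified below have zero features. Put $\mu=am$, and let $\eta_{i,1}$ be the first coordinate of $\eta_i$.

(i) Let $r=\lfloor(m-1)/2\rfloor$. Alice's background consists of $A$ records with feature $e_1$, of which $t$ have label $1$. Here $A$ is uniform on $\{r,\dots,2r\}$, and $t$ is independently uniform on $\{0,\dots,r\}$. Server 2 draws its background in the same way.

The first coordinate of the optimality condition, multiplied by $m$, is

$$(A+\sigma+B+\tau)\,h(w_1^*)+\mu w_1^*+U+V=0.\tag{7}$$

Here $U=m\eta_{1,1}-c(2t-A+\sigma)$, and $V$ is defined likewise from $\sum_{i\ge2}\eta_{i,1}$. Each party can draw the rest of its noise from the conditional law given $U$ or $V$, using private coins. We thus have the model (3), (6).

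The model is $(r+1)$-spread. Indeed, $A$ is uniform on $r+1$ values, and $U$ is injective in $t$ when $A$, $\sigma$ and the noise are fixed. The same holds for Bob. Since $\bar\delta\le\delta$ and $r+1\ge m/2$, Lemma 3 gives (i).

(ii) Let $s$ be the denominator of $\mu$ in lowest terms. It divides the denominator of $a$. For $j=1,\dots,k$, Alice independently chooses $r_j$ uniformly among the integers such that

$$\frac{jm}{(k+1)^2}<r_j\le\frac{(j+1)m}{(k+1)^2}\qquad\text{and}\qquad p_j:=s(\mu+r_j)\ \text{is prime}.$$

Since $s\mu$ is coprime to $s$, the prime number theorem in arithmetic progressions gives $m^{1-o(1)}$ choices for each $j$. The primes $p_j$ are distinct, and $\sum_jr_j<m$.

Alice holds $r_j$ records with feature $e_1+e_{1+j}$. The number $t_j$ of them with label $1$ is independently uniform on $\{0,\dots,r_j\}$. Server 2 does the same with the features $e_1+e_{1+k+j}$.

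Let $Y$ collect all noise coordinates of all servers except the first coordinates. Fix the backgrounds. For $l\ne1$, we have $\eta_{i,l}=\lambda_{i,l}-\partial_lJ_i(w^*)$, and $\partial_lJ_i$ does not depend on the bits. By Lemma 1(ii), $Y$ is therefore the same function of $\Pi$ for all four values of $(\sigma,\tau)$. It also has the same law in all four cases. Each $\Delta_\epsilon$ between these transcript laws is consequently the average of its conditional versions given $Y$. So it suffices to apply Lemma 3 given $Y$.

Let $\xi_j$ be coordinate $1+j$ of $m\sum_i\eta_i$, which is now a constant. The optimality condition in that coordinate gives
$$w_1^*+w_{1+j}^*=\frac{\mu w_1^*+c(2t_j-r_j)-\xi_j}{\mu+r_j}.$$
Substitute this, and its analogue for Bob, into the condition for the first coordinate. We obtain (7) with $h(w)=w$ and

$$A=\sum_j\frac{\mu r_j}{\mu+r_j}=k\mu-s\mu^2\sum_j\frac1{p_j},\qquad
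U=m\eta_{1,1}-c\sigma-\sum_j\frac{\mu c(2t_j-r_j)+r_j\xi_j}{\mu+r_j}.$$

The reduced denominator of $\sum_j1/p_j$ is $\prod_jp_j$, so $A$ determines all the $r_j$. When the $r_j$, $\sigma$ and the noise are fixed, $U$ determines $\sum_jt_j/p_j$. This sum determines each $t_j$ modulo $p_j$, and hence $t_j$ itself, because $t_j\le r_j<p_j$. The same holds for Bob. The model is thus $m^{k-o(1)}$-spread, uniformly in $Y$, and Lemma 3 gives (ii).

(iii) Give all of Alice's other records zero features. If $\eta_{1,1}$ has no atoms, Lemma 2 gives $\Pr(E)=0$, and (5) gives $\delta\ge1/2$.

For the second claim, give server 2 one further record $(\theta e_1,1)$ with $\theta\in[0,1]$. This is the model (3) with
$$g_A(w)=\mu w/2,\qquad g_B(w)=\mu w/2+\theta\big(h(\theta w)-c\big).$$

Let $W$ be the set of $w$ such that $h(w)$ is an atom of $\phi_0$ minus an atom of $\phi_1$. This set is countable and does not depend on $\theta$. By Lemma 2, (4) and (5),
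$$\Pr(w_1^*\in W)\ge1-2\delta\qquad\text{for every }\theta.$$

Now fix the bits, the noises and a point $w\in W$. The equation $w_1^*=w$ prescribes the value of $\theta(h(\theta w)-c)$. This function of $\theta$ is analytic, with derivative $-c\neq0$ at zero, so the equation has finitely many solutions in $[0,1]$. Averaging over uniform $\theta$ therefore gives $\Pr(w_1^*\in W)=0$. Hence $\delta\ge1/2$. ∎

Theorem 1 and Proposition 4 solve Problem 1 up to constant factors.

**Corollary 1.** Fix $0<\delta<1/2$. If $\mathcal X$ is the unit ball, then $\epsilon^*(m,\delta)=\infty$. If $\mathcal X=\{0,1\}^d$, then $\epsilon^*(m,\delta)=\Theta(\log m)$. In the latter case, for the squared loss with rational $a$,

$$\Big(\frac d8-o(1)\Big)\log m\ \le\ \epsilon^*(m,\delta)\ \le\ (3d+o(1))\log m .$$

### D. Comparisons and Discussions

**Consequence for ADMM.** Let the features range over the unit ball, as in the experiments of [1], and fix $\delta<1/2$. For every noise law and every decay rate, the least $\epsilon$ for which the first $T$ iterations of (1) are $(\epsilon,\delta)$-DP tends to infinity with $T$. Otherwise the DP inequality would pass from finite prefixes to the whole transcript, contradicting Theorem 1(iii). The guarantee for feature vectors in [1, Remark 2] therefore fails for $\delta<1/2$ against an observer of all messages. The local guarantee for labels in [1] is unaffected.

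**The threshold $1/2$.** Let $n=2$ and use Gaussian noise. A public coin selects one server to publish its input, and the other server announces $w^*$. Each record is covered by Proposition 2 with probability $1/2$. This exact protocol is thus $(C\log(2/\delta)/m,\ \frac12+\delta)$-DP.

**Protocols that may fail.** The lower bounds persist when the answer is only usually exact.

**Corollary 2.** Suppose that an $(\epsilon,\delta)$-DP protocol satisfies $\hat w(\Pi)=w^*$ with probability at least $1-\gamma$ on every dataset. Then Theorem 1 holds with $\delta$ replaced by $\delta+(1+e^\epsilon)n\gamma$. In particular, for $\delta\le1/4$,
$$\epsilon\ge\min\{\tfrac12\log m,\ \log(1/\gamma)\}-C.$$

The proof is in Appendix F. The term $\log(1/\gamma)$ is needed. With zero noise, Step 1 of Section IV-C alone, with lying probability $\gamma/n$, is $(\log(1/\gamma)+C,\gamma)$-DP for $\gamma\le1/2$.

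**Scope.** The lower bounds concern independent noises and a fully observed transcript. They do not cover secret channels or computationally bounded observers. Nor do they exclude private algorithms that stop at a fixed accuracy.

## VI. Conclusion

We have determined the order of the best privacy guarantee for solving a linearly perturbed learning problem exactly, over all noise distributions and all protocols. With continuous noise the optimum can be private, but reaching it reveals a record. With discrete noise the optimum can sometimes be reached without further disclosure, but it then leaks by itself. The leading constant in Corollary 1 remains open, as does the dependence on $d$ for the logistic loss.

## Appendix

### A. Proof of Proposition 1

Let $L_+$ and $L_-$ be the signless and the ordinary graph Laplacian, each tensored with $I_d$. Stack the local variables, put $F(\mathbf w)=\sum_i[J_i(w_i)+\eta_i^{\rm T}w_i]$, and let $\mathbf w^*$ consist of $n$ copies of $w^*$. Define

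$$x=\tilde{\mathbf w}(t)-\mathbf w^*,\quad e=\mathbf w(t+1)-\mathbf w^*,\quad y=\boldsymbol\gamma(t)+\boldsymbol\lambda,\quad y^+=y+\beta L_-e .$$

Both $y$ and $y^+$ lie in the range of $L_-$. The primal update reads

$$\nabla F(\mathbf w^*+e)-\nabla F(\mathbf w^*)+y^++\beta L_+(e-x)=0.\tag{8}$$

Use the seminorm $|(x,y)|^2=\beta x^{\rm T}L_+x+\beta^{-1}y^{\rm T}L_-^\dagger y$. Take the inner product of (8) with $2e$. Strong convexity and the identity $e^{\rm T}y^+=\beta^{-1}(y^+-y)^{\rm T}L_-^\dagger y^+$ give

$$|(e,y^+)|^2+R\le|(x,y)|^2,\qquad R=\tfrac{2a}n\|e\|^2+\beta(e-x)^{\rm T}L_+(e-x).$$

Since $\nabla F$ is Lipschitz, (8) also gives $|(e,y^+)|^2\le CR$. Hence $|(e,y^+)|\le\kappa|(x,y)|$ for a constant $\kappa<1$, and $\|e\|\le C|(x,y)|$.

The next value of $(x,y)$ is $(e+\boldsymbol\theta,\ y^++\beta L_-\boldsymbol\theta)$, where $\boldsymbol\theta=\boldsymbol\theta(t+1)\to0$ almost surely. So $|(x,y)|\to0$, and $\tilde w_i(t)\to w^*$ almost surely. ∎

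### B. Proof of Lemma 1

Include each party's coins in its input. Given the past, a message is a function of one input, so conditioning on it changes only that factor of a product law. Induction proves (i) for finite prefixes, and martingale convergence extends it to $\Pi$.

For (ii), the vectors $\nabla J_i(\hat w(\Pi))+\eta_i$ are conditionally independent given $\Pi$, and they sum to zero. Independent random vectors with a constant sum are each constant. ∎

### C. Proofs of Propositions 2–4

*Proposition 2.* We use the change of variables of [2]. Put $\lambda_n=-\sum_{i<n}\lambda_i$. The map
$$(w,\lambda_1,\dots,\lambda_{n-1})\mapsto(\lambda_i-\nabla J_i(w))_{i\le n}$$
recovers $\eta$. Its absolute Jacobian is $\det H(w)$, where $H=\sum_i\nabla^2J_i\succeq aI$. The optimum therefore has density $\det H(w)\prod_i\varphi(\lambda_i-\nabla J_i(w))$, with $\varphi$ the standard Gaussian density.

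Replacing a record changes $H$ by at most $C/m$ and changes one gradient by at most $C(1+\|w\|)/m$. Since $\|w^*\|\le C(1+\|\eta\|)$, the log-likelihood ratio is at most $C(1+\|\eta\|^2)/m$. With probability at least $1-\delta$, this is at most $C\log(2/\delta)/m$. ∎

*Proposition 3.* The entries of $G_i$ and $b_i$ lie in $\mathcal R$, and
$$\Big(I+N\sum_iG_i\Big)w^*=N\sum_i(b_i-\eta_i).$$
The determinant of this matrix is $1$ modulo $N$, so it is a unit of $\mathcal R$. Hence $w^*$ and $g_i^*:=\lambda_i-\frac anw^*=G_iw^*-b_i+\eta_i$ lie in $\mathcal R^d$, and $w^*=-N\sum_ig_i^*$.

By induction, $w(t)\equiv w^*$ modulo $N^t$ and $g_i(t)=g_i^*\bmod N^t$. The transcript is thus a function of the $g_i^*$. It also determines them, because $\bigcap_tN^t\mathcal R=\{0\}$. ∎

*Proposition 4.* If all servers say yes, their perturbed gradients at $w_{\hat D}$ sum to zero. So the protocol is exact.

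Let $\pi_D$ be the transcript in which $D$ is announced and all say yes. Under $D$ it has probability at least $1-\delta$. Let $D'$ be adjacent to $D$, with a different histogram at server $i$. Under $D'$, the transcript $\pi_D$ occurs if all of the following happen:

- server $i$ announces its histogram in $D$;
- server $i$ draws $\eta_i=\nabla J_i(w_D)-\nabla J_i'(w_D)$;
- the other servers announce truthfully and draw zero noise.

A histogram has at most $4^{d+1}$ neighbors, so this has probability at least $(1-\delta)\gamma^24^{-d-1}/|\mathcal S|$. The stated DP bound follows.

The point $w_D$ depends only on the pooled histogram, which gives $|\mathcal S|\le m^C$. For the squared loss, an element of $\mathcal S$ is determined by two records $(x,y),(x',y')$ and the numbers $x^{\rm T}w_D/c$ and $x'^{\rm T}w_D/c$. These numbers are bounded by $C$. For rational $a$, Cramer's rule gives them a common denominator of size at most $Cm^d$. Thus $|\mathcal S|\le Cm^{3d}$. ∎

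### D. Proof of Lemma 2

*Step 1: a rank-one identity.* Let $\mathbb P$ be the joint law of $(\sigma,\tau,Z,\Pi)$, and put $f_{\sigma\tau}(z)=\mathbb P(\sigma,\tau\mid Z=z)$. Define a second law $\mathbb P'$ as follows. Draw $Z$ from its $\mathbb P$-marginal, draw the bits uniformly and independently of $Z$, and run the protocol on the inputs $(\sigma,u_\sigma(Z))$ and $(\tau,v_\tau(Z))$. Then $d\mathbb P/d\mathbb P'=4f_{\sigma\tau}(Z)$.

Under $\mathbb P$, the point $Z$ is a function of $\Pi$. Bayes' rule therefore gives, $\mathbb P$-almost surely,

$$\mathbb P(\sigma,\tau\mid\Pi)\ \propto\ f_{\sigma\tau}(Z)\,\mathbb P'(\sigma,\tau\mid Z,\Pi).$$

By Lemma 1(i), the left side is a $2\times2$ matrix of rank one. So is the last factor, because the two inputs are independent under $\mathbb P'$ given $Z$. On $E$, all entries on the left are positive. Hence, almost surely on $E$, all four $f_{\sigma\tau}(Z)$ are positive and

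$$\frac{f_{10}(Z)}{f_{00}(Z)}=\frac{f_{11}(Z)}{f_{01}(Z)}.\tag{9}$$

On the set where all $f_{\sigma\tau}$ are positive, the four laws $Q_{\sigma\tau}$ have the same null sets.

*Step 2: differentiation along Bob's two curves.* Write $I(x,r)=[x-r,x+r]$. For finite Borel measures $\nu,\nu'$ on $\mathbb R$, the ratio $\nu'(I(x,r))/\nu(I(x,r))$ converges as $r\to0$, for $\nu$-almost every $x$, to the density of the absolutely continuous part of $\nu'$ [16, Sec. 1.6].

Fix $\tau$. The coordinate $v_\tau$ has the same law under $Q_{0\tau}$ and $Q_{1\tau}$. Along the curve $v_\tau=v$, we have
$$u_\sigma=-v-(\sigma+\tau)h(w)-g_A(w)-g_B(w).$$
So $u_1=T_\tau(u_0)$ along this curve, where $T_\tau$ is an increasing $C^1$ bijection, depending on $v$, with

$$T_\tau'=1+\frac{h'(w)}{\tau h'(w)+g_A'(w)+g_B'(w)}.\tag{10}$$

Given $v_\tau=v$, the law of $u_0$ is $\phi_0$ under $Q_{0\tau}$ and is $\phi_1(T_\tau\,\cdot)$ under $Q_{1\tau}$. Therefore, for $Q_{0\tau}$-almost every $z$,

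$$\frac{f_{1\tau}(z)}{f_{0\tau}(z)}=\lim_{r\to0}\frac{\phi_1\big(T_\tau I(u_0,r)\big)}{\phi_0\big(I(u_0,r)\big)},\tag{11}$$

where $u_0=u_0(z)$ and $T_\tau$ belongs to the curve through $z$. By (9) and (11), almost surely on $E$,
$$\frac{\phi_1(T_0I(u_0,r))}{\phi_1(T_1I(u_0,r))}\to1 .$$

Both maps send $u_0$ to $u_1=u_1(Z)$. By (10), we can choose numbers with $T_1'(u_0)<c_1<c_0<T_0'(u_0)$. For small $r$,
$$T_1I(u_0,r)\subset I(u_1,c_1r)\subset I(u_1,c_0r)\subset T_0I(u_0,r).$$
So the ratio of the $\phi_1$-masses of the two middle intervals tends to $1$. Applying this finitely many times, we find that $x=u_1(Z)$ satisfies

$$\phi_1(I(x,4r))<2\phi_1(I(x,r))\quad\text{for all sufficiently small }r.\tag{12}$$

*Step 3: only countably many points satisfy (12).* Suppose that distinct $x,y$ both satisfy the inequality for all $r\le r_0$, and that $|x-y|=3r\le3r_0$. The intervals $I(x,r)$ and $I(y,r)$ are disjoint, and both lie in $I(x,4r)\cap I(y,4r)$. The one with smaller mass violates the inequality. Thus, for each $r_0$, such points are separated, and the set defined by (12) is countable.

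Under $Q_{10}$, the variable $u_1$ has law $\phi_1$. It almost surely avoids the non-atoms of a countable set. By the last sentence of Step 1, $u_1(Z)$ is an atom of $\phi_1$ almost surely on $E$. The limit (11) is finite, so $u_0(Z)$ is an atom of $\phi_0$. Exchanging the parties completes the proof. ∎

### E. Proof of Lemma 3

We may assume $e^{2\epsilon}\le M$. Put $K=e^{3\epsilon/5}M^{1/5}$, so that $1\le K\le\sqrt M$. Let $p=\phi_\sigma\{U\}$ and $q=\chi_\tau\{V\}$ be the masses of the realized intercepts. Let $G$ be the event

$$p,q>0,\qquad \phi_{\bar\sigma}\{u_{\bar\sigma}(Z)\}\ge p/K,\qquad \chi_{\bar\tau}\{v_{\bar\tau}(Z)\}\ge q/K .$$

*Step 1: privacy makes $G$ likely.* Fix the backgrounds and the bits. Let $F$ be the set of transcripts that either determine the first bit to be $\sigma$ or satisfy $Q_{\sigma\tau}\{Z\}>KQ_{\bar\sigma\tau}\{Z\}$. Summing over atoms gives $P_{\bar\sigma\tau}(F)\le1/K$. Hence
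$$P_{\sigma\tau}(F)\le e^\epsilon/K+\Delta_\epsilon(P_{\sigma\tau},P_{\bar\sigma\tau}).$$
Define $F'$ likewise for the second bit.

Outside $F\cup F'$, the event $E$ holds almost surely, so $p,q>0$ by Lemma 2. Moreover, $Q_{\sigma\tau}\{Z\}=pq$ and $Q_{\bar\sigma\tau}\{Z\}=\phi_{\bar\sigma}\{u_{\bar\sigma}(Z)\}\,q$, and similarly for $\bar\tau$. So $G$ holds. Averaging gives

$$\Pr(G)\ge1-2\,\mathbb E\bar\delta-2e^\epsilon/K .\tag{13}$$

*Step 2: reduction to incidences.* By symmetry, it suffices to bound $\Pr(G,\ q\le p)$ from above. Condition on Alice's background and on $\sigma$. For integers $k\ge0$, define

$$X_k=\{u:2^{-k-1}<\phi_\sigma\{u\}\le2^{-k}\},\qquad X_k'=\{u:\phi_{\bar\sigma}\{u\}>2^{-k-1}/K\}.$$

Put $\alpha_k=2^{-k-1}|X_k|$ and $\beta_k=2^{-k-1}|X_k'|/K$. Then $\sum_k\alpha_k\le1$ and $\beta_k\le1$. Summing a geometric series for each atom of $\phi_{\bar\sigma}$ gives $\sum_k\beta_k\le2$. By Cauchy–Schwarz,

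$$\sum_k\alpha_k\beta_k\le\sum_k(\alpha_k\beta_k)^{2/3}\le\sum_k(\alpha_k\beta_k)^{1/2}\le\sqrt2 .\tag{14}$$

Let $\mathcal P_k=\{z:u_\sigma(z)\in X_k,\ u_{\bar\sigma}(z)\in X_k'\}$. By (4), the pair $(u_0,u_1)$ determines $z$. So
$$|\mathcal P_k|\le4^{k+1}K\alpha_k\beta_k .$$

Let $\nu_k(\ell)$ be the probability that Bob's curve is $\ell$ and that $0<q\le2^{-k}$. These weights are supported on countably many curves and sum to at most $1$. By the first spread condition, each is at most $\omega:=2^{-k}/M$.

On the event $\{G,\ q\le p,\ U\in X_k\}$, we have $Z\in\mathcal P_k$ and $0<q\le2^{-k}$. Given Bob's input, each point of $\mathcal P_k$ on his curve is the crossing point with probability at most $2^{-k}$. The probability $\pi_k$ of this event therefore satisfies

$$\pi_k\le2^{-k}\sum_\ell\nu_k(\ell)\,|\ell\cap\mathcal P_k| .\tag{15}$$

*Step 3: counting incidences.* The injective map $(w,\lambda)\mapsto(h(w),\lambda+\mu w/2)$ sends Bob's distinct curves into distinct straight lines. The Szemerédi–Trotter theorem [13] states that $P$ points and $L$ lines in the real plane have at most $C_0(P^{2/3}L^{2/3}+P+L)$ incidences.

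The sum in (15) is at most $\omega$ times the number of incidences of the $\lceil1/\omega\rceil$ lines containing the most points. It is thus at most $C_0(\omega^{1/3}|\mathcal P_k|^{2/3}+\omega|\mathcal P_k|+1)$. This gives

$$\pi_k\le C_0\Big[\Big(\frac{K^2}M\Big)^{1/3}(\alpha_k\beta_k)^{2/3}+\frac KM\alpha_k\beta_k+2^{-k}\Big].\tag{16}$$

By the second spread condition, the sum in (15) is also at most $|\mathcal P_k|/M$. Hence

$$\pi_k\le4\cdot2^kK/M .\tag{17}$$

Use (17) when $2^k\le\sqrt{M/K}$, and (16) otherwise. With (14), we obtain
$$\sum_k\pi_k\le C_0\big[(K^2/M)^{1/3}+(K/M)^{1/2}\big].$$
Since $1\le K\le\sqrt M$, it follows that $\Pr(G)\le C_0(K^2/M)^{1/3}$.

Finally, $e^\epsilon/K=(K^2/M)^{1/3}=(e^{2\epsilon}/M)^{1/5}$. Comparison with (13) proves the lemma. ∎

### F. Proof of Corollary 2

Extend the protocol as follows. Each server publishes $g_i=\nabla J_i(\hat w)+\eta_i$. If these vectors do not sum to zero, all inputs are published. The extended protocol is exact.

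Fix two datasets adjacent at server $i$, and apply Lemma 1(i) to their equal mixture. Given $\Pi$ and the dataset, the $g_j$ are independent. For $j\ne i$, their conditional laws do not depend on the dataset. Let $\hat g_j(\Pi)$ be a most likely value of $g_j$. On either dataset, independence gives
$$\Pr\Big(\sum_lg_l=0\ \Big|\ \Pi\Big)\le\Pr(g_j=\hat g_j\mid\Pi).$$

So, with probability at least $1-n\gamma$, the sum is zero and $g_j=\hat g_j$ for all $j\ne i$. On this event the extended transcript is a function of $\Pi$, and the function is the same for both datasets. The extended protocol is therefore $(\epsilon,\ \delta+(1+e^\epsilon)n\gamma)$-DP.

For the last claim, either $(1+e^\epsilon)n\gamma>1/8$, or Theorem 1(i) applies with $3/8$ in place of $\delta$. ∎
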